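# The Exact Error Floor of Semi-Supervised Split Federated Learning and the Rate of Convergence to It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised Split Federated Learning (SFL) alternates $K_s$ supervised steps on a server with $K_u$ unsupervised steps on non-IID clients. The convergence theorem of Xu *et al.* for this procedure has an error floor of at least $G_u^2+2(K_u/K_s)G_s^2$, where $G_s$ and $G_u$ bound the two gradients. We show that the worst-case floor at small learning rates is exactly
$$(K_s-K_u)^2\min\{G_u/K_s,\;G_s/K_u\}^2 .$$
For comparable frequencies, and away from the boundary $K_sG_s=K_uG_u$, we also determine the excess over this floor after $H$ rounds up to constant factors. When $K_sG_s>K_uG_u$, the first-order effects of alternation and client drift disappear, and the excess is of order $(K_uH)^{-1/2}+H^{-2/3}$. When $K_sG_s<K_uG_u$ and $K_s\ne K_u$, a first-order term survives. We find its exact coefficient and show that it forces an excess of order $H^{-1/2}$, however large the frequencies are and even with adaptive learning rates.

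## I. Introduction

Split Federated Learning (SFL) [2] trains large models on weak devices by keeping the bottom layers on the clients and the top layers on a server. Clients often have no labels. The SemiSFL system of Xu *et al.* [1] therefore alternates between a supervised loss $f_s$ on the server and an unsupervised loss $f_u$ on the clients, with the aim of minimizing $F=f_s+f_u$.

For a constant learning rate $\eta$ and an initial gap $\Delta$, Theorem 1 of [1] states
$$\min_{h,k}\mathbb E\|\nabla F(w^{h,k})\|^2\le \frac{2\Delta}{\eta HK_s}+\Phi,\qquad\text{where } \Phi\ge G_u^2+\frac{2K_u}{K_s}G_s^2. \tag{1}$$
This floor is comparable to the trivial bound $(G_s+G_u)^2$, and it persists as $\eta\to0$. Two questions follow: how much of the floor is real, and how fast does training reach it?

General results give partial answers. Unequal step counts are known to change the objective being optimized, and for parallel clients the resulting floor is known up to a constant factor [4]. Alternating server and client training is known to converge for the reweighted objective [5]. To measure the excess over a positive floor, however, the upper and lower bounds must agree on the floor exactly. Our contributions are as follows.

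- We replace $\Phi$ by the exact floor and a remainder that vanishes with $\eta$. The bound holds for the unchanged algorithm at every learning rate (Theorem 1).
- We prove matching lower bounds for the floor and for every term of the excess, including the exact coefficient of the first-order drift term (Theorem 2).
- We show that the rate of convergence to the floor differs on the two sides of $K_sG_s=K_uG_u$, and that adapting the learning rate does not remove the difference (Corollary 1 and Theorem 3).

## II. Background and Motivation

### A. Semi-supervised Split Federated Learning

One server and $N$ clients minimize
$$F=f_s+f_u,\qquad f_u=\frac1N\sum_{i=1}^N f_{u,i}.$$
The client losses may all differ. As in the theorem of [1], the losses are fixed functions of the model, so the evolution of the teacher that supplies pseudo-labels is not modeled.

### B. Motivation for the Analysis

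With small steps, training stalls where $K_s\nabla f_s+K_u\nabla f_u=0$. Maximizing $\|\nabla F\|$ under this constraint suggests the value of the floor. Within a round, however, the gradients change by an amount proportional to $\eta(K_s+K_u)$. Standard estimates multiply this change by the square root of the floor, which produces a first-order error.

Two observations give a sharper result. First, a stalled round traces an almost closed loop, and a gradient field integrates to zero around a loop. This cancels the first-order error of alternation. Second, if the mean client gradient has norm close to $G_u$, the clients must nearly agree. Hence the worst floor and large client drift can coexist only when the server's gradient bound is the binding one.

## III. System Model

Let $P$ be the orthogonal projection onto the bottom-model coordinates, and let $\tilde\nabla$ denote a stochastic gradient. Round $h=0,\dots,H-1$ has three stages.

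(1) ***Supervised Training.*** Starting from $w^{h,0}=w^h$, the server computes
$$w^{h,k+1}=w^{h,k}-\eta_s\tilde\nabla f_s(w^{h,k}),\qquad 0\le k<K_s.$$

(2) ***Cross-Entity Training.*** Let $y_{i,j}$ consist of client $i$'s bottom model and the shared top model, with $y_{i,0}=w^{h,K_s}$. With $g_{i,j}=\tilde\nabla f_{u,i}(y_{i,j})$ and $\bar g_j=\frac1N\sum_i g_{i,j}$, the update is
$$y_{i,j+1}=y_{i,j}-\eta\,[Pg_{i,j}+(I-P)\bar g_j],\qquad 0\le j<K_u.$$

(3) ***Aggregation.*** The server sets $w^{h+1}=\frac1N\sum_i y_{i,K_u}$.

SemiSFL uses $\eta_s=\eta$. We do the same unless stated otherwise.

## IV. Algorithm Analysis

We first analyze fixed frequencies and then frequencies chosen during training.

### A. Convergence Analysis

**Assumption 1** (Smoothness). The gradients of $F$, $f_s$ and every $f_{u,i}$ are $L$-Lipschitz, and $F(w^0)-\inf F\le\Delta$.

**Assumption 2** (Bounded Second Moments). Conditionally on the past, $\mathbb E\|\tilde\nabla f_s\|^2\le G_s^2$ and $\mathbb E\|\tilde\nabla f_{u,i}\|^2\le G_u^2$, where $G_s,G_u>0$.

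**Assumption 3** (Unbiased Gradients). Conditionally on the past, the stochastic gradients are unbiased and the clients sample independently.

Assumption 2 is weaker than the per-sample bound of [1], and all our lower-bound instances satisfy the per-sample bound. Unbiasedness is meant for the gradient vectors, which is how the proof in [1] uses it. Independence serves only to obtain the factor $1/N$ below.

Put $a=\eta_sK_s$, $b=\eta K_u$, $\tau=a+b$ and $G=G_s+G_u$. Define
$$\phi=|a-b|\min\Big\{\frac{G_u}{a},\frac{G_s}{b}\Big\},\qquad \zeta=\sqrt{\max\Big\{0,\;G_u^2-\frac{a^2}{b^2}G_s^2\Big\}},$$
$$\theta=L\tau,\qquad \beta=L\eta(K_u-1),\qquad \sigma^2=\frac{G_s^2}{K_s}+\frac{G_u^2}{NK_u},\qquad R=\theta\sigma^2+\theta^2G_u^2 .$$
When $\eta_s=\eta$, neither $\phi$ nor $\zeta$ depends on $\eta$.

Fix any $\kappa\ge2$ with $1/\kappa\le a/b\le\kappa$. Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

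**Theorem 1.** *Under Assumptions 1–3, for every $\eta>0$,*
$$\frac1{HK_s}\sum_{h<H}\sum_{k<K_s}\mathbb E\|\nabla F(w^{h,k})\|^2\le\frac{2\Delta}{\eta H\min\{K_s,K_u\}}+\phi^2+\beta\phi\zeta+CR. \tag{2}$$

The proof is in Appendix A. The remainder satisfies $R\asymp L\eta(G_s^2+G_u^2/N)+L^2\eta^2K_u^2G_u^2$. The first-order drift term $\beta\phi\zeta$ is zero whenever $K_sG_s\ge K_uG_u$.

Let $\mathcal W$ be the worst-case value of the quantity bounded in (1):
$$\mathcal W=\sup\ \min_{h<H,\;0\le k\le K_s}\mathbb E\|\nabla F(w^{h,k})\|^2 ,$$
where the supremum is over all instances satisfying Assumptions 1–3. We distinguish three regimes:

- *balanced*, if $K_s=K_u$;
- *server-dominated*, if $K_sG_s\ge(1+1/\kappa)K_uG_u$;
- *client-dominated*, if $K_sG_s\le(1-1/\kappa)K_uG_u$.

For the rest of this subsection, assume that $N\ge2$, that $K_u\ge2$, that the bottom model has at least three coordinates, and that $L\Delta\ge C_0G^2$ for a sufficiently large $C_0=C_0(\kappa)$.

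**Theorem 2.** *Let $\theta\le1$.*

*(a) We always have $\mathcal W\ge\phi^2$. Hence $\lim_{\eta\to0}\lim_{H\to\infty}\mathcal W=\phi^2$.*

*(b) In each of the three regimes,*
$$\mathcal W-\phi^2\asymp\min\Big\{G^2,\frac{\Delta}{\tau H}\Big\}+\theta\sigma^2+\theta\phi\zeta+\theta^2G_u^2 . \tag{3}$$

*(c) In each of the three regimes, if $N$ is even, then $\mathcal W\ge\phi^2+\beta\phi\zeta-C\theta^2G_u^2$.*

The proof is in Appendix B. Part (c) shows that the coefficient 1 of $\beta\phi\zeta$ in (2) cannot be reduced, because $R/\beta\to0$ when $\theta\to0$ and $K_s,K_u\to\infty$.

**Corollary 1.** *In each of the three regimes, for $H\ge L\Delta/G^2$,*
$$\inf_{\eta:\,\theta\le1}\mathcal W-\phi^2\asymp\frac{L\Delta}{H}+\sqrt{\frac{L\Delta\sigma^2}{H}}+\sqrt{\frac{L\Delta\phi\zeta}{H}}+\Big(\frac{L\Delta G_u}{H}\Big)^{2/3}. \tag{4}$$

*Proof:* Let $D=L\Delta/H\le G^2$, so that $\Delta/(\tau H)=D/\theta$. For the upper bound, take
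$$\theta=\min\big\{1,\ (D/(\sigma^2+\phi\zeta))^{1/2},\ (D/G_u^2)^{1/3}\big\}$$
in (3). For the lower bound, if the minimum in (3) is $G^2$, note that every term on the right of (4) is at most $CG^2$. Otherwise use $\theta\le1$ and the AM–GM inequality. ∎

At a fixed ratio $K_s/K_u$, larger frequencies reduce $\sigma^2$ but leave $\phi\zeta$ unchanged. The third term of (4) is absent in the server-dominated regime. In the client-dominated regime, a learning-rate schedule cannot remove it.

**Theorem 3.** *Consider the client-dominated regime with $H\ge L\Delta/G^2$. There is a single instance with exact gradients such that, for every sequence of per-round learning rates with $0\le L\eta_h(K_s+K_u)\le1$,*
$$\min_{h<H,\;k\le K_s}\|\nabla F(w^{h,k})\|^2\ge\phi^2+c\sqrt{\frac{L\Delta\phi\zeta}{H}}+c\Big(\frac{L\Delta G_u}{H}\Big)^{2/3}.$$

The proof is in Appendix B. Since the instance does not depend on the sequence, the bound also covers rules that choose $\eta_h$ with full knowledge of the losses.

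### B. Global Updating Frequency Adaptation

SemiSFL changes $K_s$ during training. Theorem 1 comes from a one-round inequality, which also applies when the parameters of a round are chosen from the history. Let $\mathbb E_h$ denote expectation given that history, and let
$$Q_h=\frac1{K_s}\sum_{k<K_s}\mathbb E_h\|\nabla F(w^{h,k})\|^2 .$$

**Proposition 1.** *Suppose that $\eta_s=\eta$ or $a=b$. There is a number $t\in[\min\{a,b\},\max\{a,b\}]$, depending only on $\kappa,L,G_s,G_u$ and the parameters of the round, such that*
$$Q_h\le\frac2t\big(F(w^h)-\mathbb E_hF(w^{h+1})\big)+\phi^2+\beta\phi\zeta+CR. \tag{5}$$

The floor in (1) decreases with $K_s$. The exact floor decreases to zero at $K_s=K_u$ and then increases again. It can be removed at every frequency by normalizing the step lengths, an idea taken from [4], [5].

**Corollary 2.** *Let any history-dependent rule choose $K_s^h\ge K_{\min}$, and set $\eta_s=\eta K_u/K_s^h$ in round $h$. With $\theta=2L\eta K_u$ and an absolute constant $C$,*
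$$\frac1H\sum_{h<H}\mathbb EQ_h\le\frac{2\Delta}{\eta K_uH}+C\theta\Big(\frac{G_s^2}{K_{\min}}+\frac{G_u^2}{NK_u}\Big)+C\theta^2G_u^2 .$$

*Proof:* In every round $a=b=t$ and $\phi=0$, and we may take $\kappa=2$. Take expectations in (5) and sum. ∎

## V. Comparison with Earlier Bounds

Take $G_s=G_u=1$ and $K_u=50$. For $K_s=100$, $50$ and $20$, the floor in (1) is at least $2$, $3$ and $6$. The exact floors are $0.25$, $0$ and $0.36$.

The upper bound $\phi^2$ on the limiting error is also within reach of two existing methods, but they give larger remainders. One can bound the gradient of the reweighted objective as in [5] and pass to $F$ by the triangle inequality, which takes a square root of the rate. Alternatively, one can treat a round as a gradient step with bias $\phi+O(\theta G)$ as in [6], which leaves a term $\theta\phi G$.

The table shows the dependence on $H$ and $K\asymp K_s\asymp K_u$ when the other parameters are fixed and $\phi>0$. The first two rows indicate what these methods give here. They are not statements from [5] or [6].

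| Analysis | Excess over $\phi^2$ after tuning $\eta$ |
|---|---|
| Reweighted objective | $O((KH)^{-1/4}+H^{-1/3})$ |
| Biased gradient step | $O(H^{-1/2})$ |
| This paper, server-dominated | $\Theta((KH)^{-1/2}+H^{-2/3})$ |
| This paper, client-dominated | $\Theta(H^{-1/2})$ |

## VI. Related Work

### A. Federated Learning

Wang *et al.* [4] identify the objective inconsistency caused by unequal step counts and bound its floor up to a constant factor. Karimireddy *et al.* [7], Glasgow *et al.* [8] and Patel *et al.* [9] prove lower bounds for local training. From this line of work we borrow pairs of clients with opposing gradients and the use of separate coordinates for separate error terms. Mangold *et al.* [10] expand the constant-step bias of FedAvg to first order, and M. Wang [11] finds exact worst-case biases of local updates. Both consider strongly convex losses without a server phase.

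### B. Semi-Supervised and Server-Assisted Federated Learning

Diao *et al.* [3] alternate a labeled server with unlabeled clients. Mai *et al.* [5] give the closest analysis of alternating training, with non-convex upper bounds for the objective weighted by the two step lengths. Yang *et al.* [12] use server data to compensate for clients that never participate. We instead keep the objective $F$ of [1] fixed and determine the worst-case error as the frequencies vary.

### C. Split Federated Learning

Han *et al.* [13] prove convergence bounds for supervised SFL on heterogeneous data, and Li and Lyu [14] analyze sequential training. These results do not include a separate server loss with its own frequency. To our knowledge, neither the characterization (3) nor the change of rate in (4) has appeared before.

## VII. Conclusion

We have determined the exact error floor of the SemiSFL iteration and the rate at which it is approached. The upper bound holds for all parameters, and the floor is exact for all frequencies. The matching bounds on the excess have constants that depend on $\kappa$, and they require $\theta\le1$. Two questions remain open: the exact excess near $K_sG_s=K_uG_u$ when $K_s\neq K_u$, and whether varying the learning rate can reduce the excess in the server-dominated regime.

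## Appendix A

### A. Proof of Theorem 1 and Proposition 1

With fixed parameters, $t$ is the same in every round. Taking expectations in (5) and summing over $h$ gives (2). It remains to prove (5).

**Notation.** We condition on the history and drop $h$. Write $x_k=w^{h,k}$, $x=x_0$, $x'=w^{h+1}$ and $\bar y_j=\frac1N\sum_iy_{i,j}$. Note that $\bar y_{j+1}=\bar y_j-\eta\bar g_j$. Let $\|Z\|_{\mathbb E}=(\mathbb E\|Z\|^2)^{1/2}$. Sums run over $0\le k<K_s$ and $0\le j<K_u$.

The mean gradients used in the round are
$$s=\frac1{K_s}\sum_k\mathbb E\nabla f_s(x_k),\qquad u_i=\frac1{K_u}\sum_j\mathbb E\nabla f_{u,i}(y_{i,j}),\qquad u=\frac1N\sum_iu_i .$$
They satisfy $\|s\|\le G_s$ and $\|u_i\|,\|u\|\le G_u$. Put
$$m=s+u,\qquad M=as+bu=\mathbb E[x-x'],\qquad v=\|M\|/\tau,\qquad z=(G_u^2-\|u\|^2)^{1/2}.$$

Let $\rho=L\max\|w-x\|_{\mathbb E}$, where $w$ ranges over all iterates $x_k$ and $y_{i,j}$ of the round. It is finite by Assumption 2. Smoothness gives $\|s-\nabla f_s(x)\|\le\rho$ and $\|u_i-\nabla f_{u,i}(x)\|\le\rho$. Therefore
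$$\|m-\nabla F(x)\|\le2\rho,\qquad\|\nabla f_s(x_k)-s\|_{\mathbb E}\le2\rho,\qquad\|\nabla f_{u,i}(y_{i,j})-u_i\|_{\mathbb E}\le2\rho. \tag{6}$$

Next define
$$S=\frac1{K_s}\sum_k\mathbb E\nabla f_u(x_k)-\nabla f_u(x),\qquad U=\frac1{K_u}\sum_j\mathbb E\nabla f_u(\bar y_j)-\nabla f_u(x).$$
The alternation error is $d=U-S$, and the drift error is $e=u-\nabla f_u(x)-U$. We have $\|S\|,\|U\|\le\rho$ and $\|d\|,\|e\|\le2\rho$. We collect the lower-order terms in
$$\mathcal E=v\rho+\rho^2+\theta v^2+R.$$

**Small learning rates.** Suppose $\theta\le1/4$. The mean of $\nabla F(x_k)$ over $k$ and the sampling is $m-d-e$. Its variance is at most its mean squared distance from $\nabla F(x)$, which is at most $\rho^2$. Hence
$$Q\le\|m\|^2+2|\langle m,d\rangle|+2\|m\|\|e\|+17\rho^2\le\|m\|^2+\beta\phi z+C\mathcal E,$$
where the last step uses Lemma 2(i), Lemma 3 and Lemma 4. By smoothness of $F$, (6) and Lemma 1,
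$$\langle m,M\rangle\le F(x)-\mathbb EF(x')+\frac L2\mathbb E\|x'-x\|^2+2\tau v\rho\le F(x)-\mathbb EF(x')+C\tau\mathcal E .$$
Combining these bounds with Lemma 2(ii) and $\beta\le\theta$ gives
$$Q+v^2\le\frac2t\big(F(x)-\mathbb EF(x')\big)+\phi^2+\beta\phi\zeta+C\mathcal E .$$

Lemma 1 implies $\rho^2\le C(\theta^2v^2+R)$. Young's inequality applied to $v\rho$ then gives $C\mathcal E\le v^2/2+C'(\theta v^2+R)$ for some $C'=C'(\kappa)$. This proves (5) for $\theta\le\theta_0:=\min\{1/4,1/(2C')\}$.

**Large learning rates.** Suppose $\theta>\theta_0$, and write $\hat x=x_{K_s}$. Since $\langle\nabla F,\nabla f_s\rangle\ge\frac34\|\nabla F\|^2-G_u^2$, smoothness gives
$$\mathbb EF(\hat x)\le F(x)-\tfrac34aQ+aG_u^2+\tfrac L2a^2\sigma^2 .$$
For every $k$, we have $\|\hat x-x_k\|_{\mathbb E}\le a(\sqrt Q+G_u+\sigma)$. Choosing $k$ with $\mathbb E\|\nabla F(x_k)\|^2\le Q$, we get
$$\|\nabla F(\hat x)\|_{\mathbb E}\le(1+\theta)\sqrt Q+\theta(G_u+\sigma).$$
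Also $\|x'-\hat x\|_{\mathbb E}\le bG_u$. By smoothness and Young's inequality,
$$\mathbb EF(x')-\mathbb EF(\hat x)\le bG_u\|\nabla F(\hat x)\|_{\mathbb E}+\tfrac L2b^2G_u^2\le\tfrac a4Q+C\tau\big[(1+\theta)^2G_u^2+\theta\sigma^2\big].$$
We add the two bounds on $F$ and use $1\le\theta/\theta_0$. This yields $\frac a2Q\le F(x)-\mathbb EF(x')+C\tau R$, which implies (5) with $t=a$. ∎

### B. Key Lemmas

Throughout this subsection, $\theta\le1/4$.

**Lemma 1.** *We have $\rho\le C\theta(v+G_u+\sigma)$ and $\mathbb E\|x'-x\|^2\le C\tau^2(v^2+\rho^2+\sigma^2)$.*

*Proof:* The sampling errors are martingale differences, so their second moments add. By (6),
$$\|x_k-x\|_{\mathbb E}\le a(\|s\|+2\rho+\sigma),$$
and $a\|s\|=\|M-bu\|\le\tau v+bG_u$. Each step of $y_{i,j}$ has $\|\cdot\|_{\mathbb E}$-norm at most $2\eta G_u$. Thus $\rho\le\theta(v+3G_u+\sigma)+2\theta\rho$, which gives the first claim.

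For the second claim, $x-x'$ is the sum of $M$, the accumulated deviations in (6), and the accumulated sampling errors. Their $\|\cdot\|_{\mathbb E}$-norms are at most $\tau v$, $2\tau\rho$ and $\tau\sigma$. ∎

**Lemma 2.** *(i) We have $\|m\|\le\phi+Cv$. (ii) For some $t$ between $a$ and $b$ that depends only on $a,b,\beta,G_s,G_u$,*
$$\|m\|^2+v^2+\beta\phi z\le\frac2t\langle m,M\rangle+\phi^2+\beta\phi\zeta+\frac{\beta^2G_u^2}4 .$$

*Proof:* We start from the identities
$$m-M/a=(1-b/a)u,\qquad m-M/b=(1-a/b)s. \tag{7}$$
At least one right-hand side has norm at most $\phi$, which proves (i).

Let $\delta=|1-b/a|$, so that $\delta^2G_u^2=\phi^2+\delta^2\zeta^2$. Squaring the first identity and using $\|M\|/a\ge v$ gives
$$\|m\|^2+v^2\le\frac2a\langle m,M\rangle+\phi^2+\delta^2(\zeta^2-z^2). \tag{8}$$
If $\zeta>0$, then $\phi=|1-a/b|G_s$, and the second identity gives
$$\|m\|^2+v^2\le\frac2b\langle m,M\rangle+\phi^2. \tag{9}$$

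Suppose first that $2\delta^2\zeta\le\beta\phi$. Take $t=a$. Then (ii) follows from (8), because $\delta^2\zeta^2\le\beta\phi\zeta$ and
$$\beta\phi z-\delta^2z^2\le\beta G_u\delta z-\delta^2z^2\le\beta^2G_u^2/4.$$

Otherwise $\delta,\zeta>0$ and $\lambda=\beta\phi/(2\delta^2\zeta)\in[0,1)$. Add $\lambda$ times (8) to $1-\lambda$ times (9), and set $1/t=\lambda/a+(1-\lambda)/b$. Then (ii) follows from
$$\lambda\delta^2(\zeta^2-z^2)+\beta\phi z=\beta\phi\zeta-\frac{\beta\phi}{2\zeta}(z-\zeta)^2\le\beta\phi\zeta.\qquad∎$$

**Lemma 3** (Cancellation around a loop). *We have $|\langle m,d\rangle|\le C\mathcal E$.*

*Proof:* By (7), $|\langle m,d\rangle|\le Cv\rho+|1-b/a|\,|\langle u,d\rangle|$. If $a=b$, we are done. Otherwise $\eta_s=\eta$, and hence $K_s\le\kappa K_u$.

Let $\psi(w)=f_u(w)-f_u(x)-\langle\nabla f_u(x),w-x\rangle$. This function is $L$-smooth, with $\psi(x)=0$ and $|\psi(x')|\le\frac L2\|x'-x\|^2$. Expand $\psi$ to first order at each step of the path
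$$x=x_0,\ \dots,\ x_{K_s}=\bar y_0,\ \dots,\ \bar y_{K_u}=x'.$$
With $\gamma_j=\frac1N\sum_i\nabla f_{u,i}(y_{i,j})$, unbiasedness gives
$$\Big|\mathbb E\psi(x')+\eta\sum_k\mathbb E\langle\nabla\psi(x_k),\nabla f_s(x_k)\rangle+\eta\sum_j\mathbb E\langle\nabla\psi(\bar y_j),\gamma_j\rangle\Big|\le\frac L2V,$$
where $V$ is the expected sum of the squared step lengths. Using $b\|u\|\le\tau v+aG_s$ and $G_s^2/K_u\le\kappa\sigma^2$, we have
$$V\le\tau^2\sigma^2+\frac{b^2}{K_u}(\|u\|+2\rho)^2\le C\tau^2(v^2+\rho^2+\sigma^2).$$

Along the path, $\|\nabla\psi\|_{\mathbb E}\le\rho$. By (6), replacing $\nabla f_s(x_k)$ by $s$ and $\gamma_j$ by $u$ changes the two sums by at most $2\tau\rho^2$ in total. After this replacement they add up to
$$a\langle S,s\rangle+b\langle U,u\rangle=\langle S,M\rangle+b\langle d,u\rangle .$$
Together with Lemma 1, this gives
$$b|\langle d,u\rangle|\le\tau v\rho+2\tau\rho^2+\frac L2\big(V+\mathbb E\|x'-x\|^2\big)\le C\tau\mathcal E.\qquad∎$$

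**Lemma 4** (Client drift). *We have $2\phi\|e\|\le\beta\phi z+C\mathcal E$.*

*Proof:* We may assume $\phi>0$, so that $\eta_s=\eta$. Let $\Xi_j^2=\frac1N\sum_i\mathbb E\|y_{i,j}-\bar y_j\|^2$. By smoothness, $\|e\|\le\frac L{K_u}\sum_j\Xi_j$.

Put $Z_{i,j}=\sum_{l<j}(g_{i,l}-u)$. The vector $y_{i,j}-\bar y_j$ is obtained from $-\eta Z_{i,j}$ by subtracting the client average and applying $P$. Neither operation increases the mean square. With $\xi_{i,l}=g_{i,l}-\nabla f_{u,i}(y_{i,l})$, (6) gives
$$Z_{i,j}=j(u_i-u)+\sum_{l<j}\xi_{i,l}+r_{i,j},\qquad\|r_{i,j}\|_{\mathbb E}\le2j\rho,$$
$$\mathbb E\|\xi_{i,l}\|^2\le G_u^2-\mathbb E\|\nabla f_{u,i}(y_{i,l})\|^2\le G_u^2-\|u_i\|^2+4G_u\rho .$$
Let $A=\frac1N\sum_i\|u_i\|^2\le G_u^2$. The $u_i$ are deterministic and the $\xi_{i,l}$ are martingale differences, so
$$\frac1N\sum_i\mathbb E\Big\|j(u_i-u)+\sum_{l<j}\xi_{i,l}\Big\|^2\le j^2(A-\|u\|^2)+j(G_u^2-A+4G_u\rho)\le j^2z^2+4jG_u\rho .$$
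Thus $\Xi_j\le\eta(jz+2\sqrt{jG_u\rho}+2j\rho)$. Averaging over $j$ and applying the AM–GM inequality gives
$$2\phi\|e\|\le\beta\phi z+4\phi L\eta\sqrt{K_uG_u\rho}+2\phi\beta\rho\le\beta\phi z+2L\eta\phi^2+2\theta(G_u+\phi)\rho .$$
Finally, $\phi\le\kappa\min\{G_s,G_u\}$. Hence $L\eta\phi^2\le C\theta\sigma^2$ and $\theta(G_u+\phi)\rho\le C(\theta^2G_u^2+\rho^2)$. ∎

## Appendix B

### A. Proof of Theorem 2

**Building blocks.** All losses depend only on bottom coordinates $(p,q)$, and they start at the origin unless stated otherwise. Gradients are exact except in Step 2.

For $X\ge0$, let $T_X$ be the odd function whose derivative is $1$ on $|r|\le X$, is $0$ on $|r|\ge X+4G/L$, and is linear in between. Then $|T_X|\le X+2G/L$, and any multiple of $T_X$ with a coefficient of size at most $2G$ is $L/2$-smooth. Write $T=T_{4G/L}$.

Let $B_\nu$ be the Huber function with $B_\nu(0)=0$ whose derivative is $Lr$ clipped to $[-\nu,\nu]$.

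Fix signs $\chi_i\in\{1,-1,0\}$ with sum zero and at most one zero. Let $\alpha\ge2/3$ be the fraction of nonzero signs. For even $N$, $\alpha=1$.

**Part (a).** Choose real numbers $s_0,u_0$ with
$$as_0+bu_0=0,\qquad a|s_0|=\min\{aG_s,bG_u\},\qquad s_0+u_0=\phi .$$
They do not depend on $\eta$. The *base instance* is $f_s=s_0T(p)$ and $f_{u,i}=u_0T(p)$. In each round, $p$ moves from $0$ to $-as_0$ and back, within the region where $T'=1$. Thus $\|\nabla F\|=\phi$ at every iterate. The gap is at most $6G^2/L\le\Delta$. The statement about the limit follows from Theorem 1.

**Reductions for (b) and (c).** The upper bound in (3) follows from Theorem 1 and $\|\nabla F\|\le G$. For the lower bound, it suffices to realize each term of (3) on a separate instance, on top of the full floor $\phi^2$.

In the balanced regime, halve the smaller of $G_s$ and $G_u$ (either one, in case of a tie). This shrinks the class of instances, keeps $\phi=0$, and changes the right side of (3) by a constant factor. We may therefore assume that one side is dominant. That side has unused gradient budget:

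- In the server-dominated regime, $|u_0|=G_u$, $\zeta=0$ and $G_s-|s_0|\ge cG$.
- In the client-dominated regime, $G_u-|u_0|\ge cG$ and $\zeta=(G_u^2-u_0^2)^{1/2}\ge cG$.

We may also assume $\theta\le c_1$ for a small constant $c_1(\kappa)$. Indeed, if $\theta>c_1$, we obtain (b) by using instances with smoothness $c_1L$. In that case (c) follows from (a), since $\beta\phi\zeta\le C\theta^2G_u^2$.

In Steps 2–4 the gap is at most $CG^2/L$, which is at most $\Delta$ when $C_0$ is large.

**Step 1: the optimization term.** Let $\epsilon^2=c\min\{G^2,\Delta/(\tau H)\}$ and $X=\tau H\epsilon$. Add $\epsilon T_X(q)$ to every loss on the dominant side of the base instance. For small $c$, the gradient bounds hold and the gap is at most $\tau H\epsilon^2+CG^2/L\le\Delta$. During $H$ rounds we have $|q|\le X$, so $\|\nabla F\|^2=\phi^2+\epsilon^2$ at every iterate.

**Step 2: the noise term.** Let $\nu=cG$ be at most half of the unused budget. Add $B_\nu(q)$ to every loss on the dominant side of the base instance, and add independent symmetric noise $\pm\nu$ to its $q$-derivative. Put $n=1$ if the server is dominant and $n=N$ otherwise.

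The interval $|q|\le\nu/L$ is invariant. Each step of the dominant side multiplies the averaged $q$ by $1-L\eta$ and adds centered noise of variance $\eta^2\nu^2/n$. The other side leaves $q$ unchanged. Start from a point with
$$(Lq)^2=\frac{L\eta\,\nu^2}{n(2-L\eta)} .$$
This second moment is preserved at every step. Hence $\mathbb E\|\nabla F(w^{h,k})\|^2\ge\phi^2+cL\eta G^2/n$ for all $h$ and $k$.

This realizes $\theta\sigma^2$, except for the part $\theta G_s^2/K_s$ in the client-dominated regime. If $K_s=K_u$, we obtain that part by omitting the base instance and placing the same construction on the server, with $\nu=G_s/2$. If $K_s\ne K_u$, then $\phi\ge G_s/K_u$. That part is then at most $C\theta\phi\zeta$, which Step 4 covers.

**Step 3: the second-order term in the server-dominated regime.** If $K_s=1$, then $\theta^2G_u^2\le C\theta\sigma^2$ and Step 2 suffices. So let $K_s\ge2$. We make the supervised iterates follow one turn of a helix.

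Take $q\in\mathbb C\cong\mathbb R^2$. Let $\ell=a|s_0|=bG_u$ and $\epsilon=cL\ell$. Fix a smooth, compactly supported function $\Gamma$ equal to $1$ on the unit disc, and define
$$\Psi(p,q)=\epsilon\,\Gamma(q/\ell)\operatorname{Re}\!\Big[q\exp\Big(\frac{2\pi\mathrm i\,p}{as_0}\Big)\Big].$$
By scaling, $|\Psi|\le C\epsilon\ell$, $\|\nabla\Psi\|\le C\epsilon$ and $\|\nabla^2\Psi\|\le C\epsilon/\ell$. The last bound is at most $L/2$ for small $c$.

Let $\omega=\exp(2\pi\mathrm i/K_s)$ and
$$p_k=-k\eta s_0,\qquad q_k=\frac{\eta\epsilon\,\omega^k}{1-\omega}.$$
Since $|1-\omega|\ge4/K_s$, we have $|q_k|\le a\epsilon/4<\ell$. Direct differentiation gives
$$\nabla\Psi(p_k,q_k)=(\mu,\ \epsilon\omega^k),\qquad\mu=\epsilon\operatorname{Re}\frac{2\pi\mathrm i\,q_0}{as_0}.$$
Here $\mu$ does not depend on $k$, and $|\mu|\le2\pi\epsilon$.

Set $f_s=(s_0-\mu)T(p)+\Psi$ and $f_{u,i}=u_0T(p)$. These losses and $F$ are $L$-smooth, and $\|\nabla f_s\|\le|s_0|+C\epsilon\le G_s$. Start at $(0,q_0)$. Since $q_{k+1}=q_k-\eta\epsilon\omega^k$, the supervised iterates are exactly $(p_k,q_k)$. We have $q_{K_s}=q_0$, and the clients return $p$ to $0$. Every round therefore repeats, with
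$$\|\nabla F(w^{h,k})\|^2=\phi^2+\epsilon^2\ge\phi^2+c\theta^2G_u^2 .$$

**Step 4: the drift terms in the client-dominated regime.** Let $q\in\mathbb R$, $r_\pm=(p\pm q)/\sqrt2$ and
$$\hat p=\frac{T(r_+)+T(r_-)}{\sqrt2},\qquad\hat q=\frac{T(r_+)-T(r_-)}{\sqrt2}.$$
Let $\nu=\theta G$ and $\zeta'=\zeta-C_1\theta G$. For $\epsilon\in[0,\theta G_u]$, define
$$f_s=s_0\hat p,\qquad f_{u,i}=(u_0+\epsilon)\hat p+\chi_i\big[\zeta'\hat q+B_\nu(r_+)-B_\nu(r_-)\big].$$
Then $F=(\phi+\epsilon)\hat p$.

We choose $C_1$ large and then $c_1$ so small that $\zeta'-\theta G\ge\zeta/2$. The losses are separable in $r_\pm$, and $T''$ and $B_\nu''$ have disjoint supports. Hence all of them are $L$-smooth. Clearly $\|\nabla f_s\|\le G_s$. Since $\zeta\ge cG$, for large $C_1$ we also have
$$\|\nabla f_{u,i}\|\le\sqrt{u_0^2+\zeta'^2}+\epsilon+\sqrt2\nu\le G_u-\frac{\zeta C_1\theta G}{2G_u}+3\theta G\le G_u .$$

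A round that starts at the origin stays within distance $\tau G$ of it. In this ball,
$$f_s=s_0p,\qquad f_{u,i}=(u_0+\epsilon)p+\chi_i(\zeta'+Lp)q .$$
In the variables $p$ and $Y=-\chi_iq$, all clients with $\chi_i\ne0$ follow the same recursion:
$$p_{j+1}=p_j-\eta(u_0+\epsilon-LY_j),\qquad Y_{j+1}=Y_j+\eta(\zeta'+Lp_j),\qquad Y_0=0 .$$
Thus $j\eta(\zeta'-\theta G)\le Y_j\le j\eta G_u$. After aggregation, $q=0$ and
$$p=b\,[J(\epsilon)-\epsilon],\qquad\text{where } J(\epsilon)=\frac{\alpha L}{K_u}\sum_{j<K_u}Y_j .$$

The function $J$ is continuous and takes values in $[\alpha\beta(\zeta'-\theta G)/2,\ \beta G_u/2]\subset[0,\theta G_u]$. It therefore has a fixed point $\epsilon$. For this choice every round returns to the origin, and
$$\|\nabla F(w^{h,k})\|^2=(\phi+\epsilon)^2,\qquad\epsilon\ge\frac{\alpha\beta}2\big(\zeta-(C_1+1)\theta G\big)\ge\frac{\alpha\beta\zeta}{4}.$$
Since $K_u\ge2$, we have $\beta\ge c\theta$. The excess is thus at least $c(\theta\phi\zeta+\theta^2G_u^2)$, which completes (b).

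For even $N$, the same bound gives $2\phi\epsilon\ge\beta\phi\zeta-C\theta^2G_u^2$. This proves (c) in the client-dominated regime. In the other two regimes $\phi\zeta=0$, and (c) follows from (a). ∎

### B. Proof of Theorem 3

**The instance.** Keep $s_0,u_0,\chi_i$ and $\alpha$ as above. Let $\ell=8G/L$, $\gamma=cG$ and $0<\epsilon\le\gamma$. We first consider
$$f_s=s_0p,\qquad f_{u,i}=(u_0+\epsilon)p+\chi_i\gamma\ell\,\big(2+\sin(p/\ell)\big)\sin(q/\ell),$$
started at the origin. For small $c$, the gradient bounds hold and the periodic term is $L/2$-smooth. Here $F=(\phi+\epsilon)p$, which we will truncate at the end.

**One round.** Every iterate of a round lies within $G/L=\ell/8$ of the round's starting point. Suppose the round starts with $q=0$ and uses learning rate $\eta$. In the variables $p$ and $Y=-\chi_iq$, all clients with $\chi_i\ne0$ follow
$$p_{j+1}=p_j-\eta(u_0+\epsilon)+\eta\gamma\cos(p_j/\ell)\sin(Y_j/\ell),$$
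$$Y_{j+1}=Y_j+\eta\gamma\big(2+\sin(p_j/\ell)\big)\cos(Y_j/\ell).$$
Hence $j\eta\gamma/2\le Y_j\le\ell/8$, and aggregation restores $q=0$.

For $n\ge1$, let $I_n=\{p:|p+2\pi n\ell|\le\ell/2\}$. If the round starts in $I_n$, then $\cos(p_j/\ell)\ge1/2$ and $\sin(Y_j/\ell)\ge Y_j/(2\ell)$. The net decrease of $p$ in the round is then at most
$$b\epsilon-\frac{\alpha\eta^2\gamma^2}{8\ell}\sum_{j<K_u}j\ \le\ b\epsilon-cb^2LG\ \le\ \frac{C\epsilon^2}{LG}=:\Lambda .$$
The bound $\Lambda$ does not depend on the learning rate.

**All rounds.** A round that starts to the right of $I_n$ can enter it by at most $\ell/8$. Passing $I_n$ therefore requires at least $7\ell/(8\Lambda)$ rounds that start inside it. In $H$ rounds, at most $8H\Lambda/(7\ell)$ of these intervals are passed. Consequently, for every admissible sequence of learning rates, all iterates satisfy $p\ge-X$, where $X=8\ell+8H\Lambda$.

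**Truncation.** For $p<0$, replace $p$ by $T_X(p)$ in the linear terms of the losses. This changes no trajectory and preserves the gradient bounds and $L$-smoothness. The gap becomes
$$(\phi+\epsilon)\Big(X+\frac{2G}L\Big)\le\frac{CG^2}L+\frac{CH(\phi+\epsilon)\epsilon^2}{LG}.$$
Let $A=L\Delta G/H\le G^3$ and $\epsilon=c\min\{A^{1/3},(A/\phi)^{1/2}\}$, where the second entry is omitted if $\phi=0$. For small $c$ and large $C_0$, we have $\epsilon\le\gamma$ and the gap is at most $\Delta$.

At every iterate, $\|\nabla F\|^2-\phi^2=2\phi\epsilon+\epsilon^2$. Treating the cases $\phi\le A^{1/3}$ and $\phi>A^{1/3}$ separately shows that this is at least $c(\sqrt{A\phi}+A^{2/3})$. Since $\zeta\le G_u\le G$, the theorem follows. ∎
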